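# Counting and Averaging over Markov Equivalence Classes in Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

Scores such as BDeu and the quotient score based on Jeffreys' prior evaluate Markov equivalence classes rather than individual directed acyclic graphs (DAGs). Dynamic programming finds the best class on $N$ variables in about $2^N$ steps, but its posterior probability requires a sum over all classes. We prove an inclusion–exclusion recurrence for this sum and evaluate it exactly in $O(N^23^N)$ operations. With all scores equal to one, the recurrence counts the Markov equivalence classes in polynomial time. It also gives a formula for the limiting ratio of classes to DAGs, $0.2671\ldots$, which Gillispie and Perlman estimated by enumeration. Finally, we show that the sum can be approximated, and the posterior sampled to any prescribed accuracy, in $2^N\mathrm{poly}(N)$ operations. This last result holds for both classes and DAGs, and the base 2 is optimal for general scores.

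## 1 Introduction

Bayesian network structure learning (BNSL) combines a prior over parameters with a prior over structures. Suzuki [1] studied the former. In his formulation, the data give one score to each of the $2^N$ sets of variables, and these scores are used to compare equivalence classes of DAGs, of which there are eleven when $N=3$. He proved that BDeu can prefer a larger model that fits no better, and argued for Jeffreys' prior instead.

To know how strongly the data support a structure or an edge under either score, we need the normalized posterior. Summing over DAGs gives a different answer from summing over classes, because a class contains between 1 and $N!$ DAGs. Example 1 shows that this difference can undo the advantage of Jeffreys' prior on Suzuki's own data. Madigan et al. [2] proposed averaging over classes by a Markov chain, and Chen and Tian [3] averaged over the $k$ best classes. To our knowledge, no algorithm with running time $2^{O(N)}$ was known for the full sum.

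Even the unweighted sum has been difficult. Robinson [4] counted DAGs by a short recurrence. For classes, Gillispie and Perlman [5] used computer enumeration up to $N=10$ and observed that the ratio of classes to DAGs seems to approach about $0.267$. Gillispie [6] gave formulas for classes of a given size, and Steinsky [7] gave recursive formulas that also keep track of cliques and chain components. Schmid and Sly [8] proved that the ratio has a positive limit. Classes with a given skeleton were counted for special graphs in [9], and for bounded degree and treewidth in [10]. We know of no earlier recurrence involving only the numbers of classes, and of no formula for the limit.

More is known for DAGs. The best DAG can be found in $2^N\mathrm{poly}(N)$ time [11, 12]. Averaging has the same cost if each DAG is weighted by its number of topological orders [11]. Without that bias, Tian and He [13] needed $3^N\mathrm{poly}(N)$ time, which Koivisto and Röyskö [14] reduced to $O(2.985^N)$. For exact sampling, the base 3 of Talvitie et al. [15] was reduced to $2.829$ by Harviainen and Koivisto [16]. We know of no smaller worst-case base even for approximate sampling.

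Our results rest on one observation: if two adjacent vertices can each be a sink in some member of a class, then they have the same closed neighborhood. This makes Robinson's inclusion–exclusion over sinks applicable to classes.

Section 2 fixes the notation. Section 3.1 proves the recurrence (Theorem 1), Section 3.2 counts the classes (Theorem 2), and Section 3.3 gives the algorithm with base 2 (Theorem 3). Section 4 discusses what remains open. The proofs of Theorems 2 and 3 are in the appendices.

## 2 Background

### 2.1 Markov Equivalence

Let $V=\{1,\dots,N\}$ index the variables. The *skeleton* of a DAG is its underlying undirected graph. A *v-structure* is a triple $a\to v\leftarrow b$ with $a$ and $b$ nonadjacent. We call $v$ its center and $a,b$ its ends. The *closed neighborhood* of a vertex consists of the vertex and its neighbors.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [17]. We identify a class with these two objects. If $C$ is a class on $S\subseteq V$ and $R\subseteq S$, the subgraphs induced on $R$ by the members of $C$ all lie in one class, denoted $C[R]$.

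### 2.2 Scores and Posterior Probabilities

Suppose that a weight $w_v(P)\ge0$ is given for each vertex $v$ and parent set $P\subseteq V\setminus\{v\}$. The weight of a DAG is $w(G)=\prod_v w_v(\mathrm{pa}_G(v))$. We call the weights *score equivalent* if

$$w_u(P)\,w_v(P\cup\{u\})=w_v(P)\,w_u(P\cup\{v\})\tag{1}$$

for all distinct $u,v\notin P$.

Any two equivalent DAGs are connected by reversals of covered edges, that is, edges $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ [18]. Under (1), all members of a class $C$ therefore have the same weight $w(C)$. We assume (1) whenever we discuss classes.

If $Q(S)>0$ is the score of the set $S$ and $Q(\emptyset)=1$, then

$$w_v(P)=Q(P\cup\{v\})/Q(P)\tag{2}$$

satisfies (1). This covers both scores in [1], as well as the exponentiated BIC. Condition (1) is preserved if we multiply by $y^{|P|}$, which penalizes edges, or by $\mathbf 1\{|P|\le d\}$, which bounds the number of parents.

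Define

$$Z(S)=\sum_{C\text{ a class on }S}w(C),\qquad Z(\emptyset)=1,$$

and assume $Z(V)>0$. Under the uniform prior over classes, the posterior probability of $C$ is $w(C)/Z(V)$.

**Example 1.** Suppose that two binary variables are both zero in five observations. For Jeffreys' prior, $Q(X)Q(Y)\approx0.0606$ and $Q(X,Y)\approx0.0410$ [1, Section 3.2]. Averaging over classes gives dependence the probability $0.40$. Averaging over DAGs counts the dependent model twice and gives $0.58$, so that two constant sequences are judged dependent.

## 3 Sums over Equivalence Classes

### 3.1 A Recurrence for the Normalizing Constant

Call a vertex *removable* in a class if it is a sink of some member. Every class on a nonempty set has a removable vertex. Dor and Tarsi [19] used the deletion of such vertices to construct a member of a class. We need to understand how several of them interact.

**Lemma 1.** Let $v$ be removable in a class $C$ on $S$.

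1. Take any member of $C[S\setminus\{v\}]$ and add $v$ as a sink whose parents are its neighbors in $C$. The result is a member of $C$.
2. If $v\in R\subseteq S$, then $v$ is removable in $C[R]$.
3. If $u$ is removable and adjacent to $v$, then $u$ and $v$ have the same closed neighborhood.

*Proof.* Since $v$ is a sink of some member, the v-structures of $C$ containing $v$ are exactly the triples $a\to v\leftarrow b$ with $a,b$ nonadjacent neighbors of $v$. The DAG in part 1 thus has the correct skeleton and v-structures. Part 2 holds because a sink remains a sink in an induced subgraph.

For part 3, suppose that $x\ne u$ is adjacent to $v$ but not to $u$. Then $x\to v\leftarrow u$ is a v-structure of $C$. Every member contains $u\to v$, so $u$ is not removable, a contradiction. The other inclusion is symmetric. ∎

For $K=\{v_1,\dots,v_k\}$ disjoint from $P$, put

$$w(K\mid P)=\prod_{i=1}^k w_{v_i}(P\cup\{v_1,\dots,v_{i-1}\}).$$

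By (1), this does not depend on the order of $K$. For the weights (2), it equals $Q(P\cup K)/Q(P)$.

**Lemma 2.** Let $T\subseteq S$ and $R=S\setminus T$. The classes on $S$ in which every vertex of $T$ is removable correspond bijectively to the choices of

- a class $B$ on $R$,
- a partition of $T$ into nonempty blocks, and
- a set $P_K\subseteq R$ for each block $K$.

The corresponding class has weight $w(B)\prod_K w(K\mid P_K)$.

*Proof.* Given these choices, take a member of $B$ and order each block. Give each $v\in K$ the parents $P_K$ together with the earlier vertices of $K$. The resulting DAG has the stated weight.

Its v-structures centered in $R$ are those of $B$. Those centered at $v\in K$ are given by the nonadjacent pairs in $P_K$, since each vertex of $K$ is adjacent to all other vertices of $K\cup P_K$. Its class $C$ therefore depends neither on the member of $B$ nor on the orders. Any vertex of a block can be put last, so all vertices of $T$ are removable.

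The construction is injective. Indeed, $B=C[R]$, the blocks are the components of the skeleton on $T$, and $P_K$ is the set of neighbors of $K$ in $R$.

Conversely, suppose that all vertices of $T$ are removable in $C$. By part 3 of Lemma 1, each component of the skeleton on $T$ is a clique whose vertices have the same neighbors in $R$. By parts 1 and 2, we can delete the vertices of $T$ one by one and restore them as sinks in the reverse order. This gives a member of $C$ in which every edge between $R$ and $T$ points into $T$. That member has the form constructed above. ∎

For disjoint sets, define

$$g(K,R)=\sum_{P\subseteq R}w(K\mid P),\qquad h(T,R)=\sum_{\Pi\text{ a partition of }T}\ \prod_{K\in\Pi}g(K,R).$$

**Theorem 1.** For all score equivalent weights and every nonempty $S\subseteq V$,

$$Z(S)=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|-1}\,h(T,S\setminus T)\,Z(S\setminus T).\tag{3}$$

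All the values $Z(S)$ can be computed exactly in $O(N^23^N)$ arithmetic operations.

*Proof.* By Lemma 2, $h(T,S\setminus T)Z(S\setminus T)$ is the total weight of the classes in which all vertices of $T$ are removable. A class with $r\ge1$ removable vertices thus appears on the right of (3) with coefficient $\sum_{t=1}^r(-1)^{t-1}\binom rt=1$.

For the running time, recall that all subset sums of a function on the subsets of an $\ell$-element set can be computed in $O(\ell2^\ell)$ operations, one coordinate at a time. The same holds for alternating sums. There are $3^N$ disjoint pairs $(K,P)$, so all values $w(K\mid P)$ and $g(K,R)$ cost $O(N3^N)$ operations.

For $h$, we use the ranked transform of Björklund et al. [20]. Fix $R$, and for $X\subseteq V\setminus R$ let

$$\phi_X(z)=\sum_{\emptyset\ne K\subseteq X}g(K,R)z^{|K|}.$$

Then $h(T,R)$ is the coefficient of $z^{|T|}$ in

$$\sum_{X\subseteq T}(-1)^{|T\setminus X|}\exp\phi_X(z).$$

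To see this, expand the exponential as a sum over tuples of sets. The alternating sum retains the tuples with union $T$. The degree $|T|$ forces the sets to be disjoint, and the factorial removes their order.

Each exponential, truncated at degree $N$, costs $O(N^2)$ operations. The cost for one $R$ is therefore $O(N^22^{N-|R|})$, and these costs sum to $O(N^23^N)$. Evaluating (3) for all $S$ takes $O(3^N)$ further operations. ∎

**Corollary 1.** The posterior probability of any given class, adjacency, or v-structure can be computed exactly in $O(N^23^N)$ operations.

*Proof.* For a class, divide its weight by $Z(V)$. For $A\subseteq V$, *forbid* $A$ by setting $w_v(P)=0$ whenever $v\in A\subseteq P\cup\{v\}$. This preserves (1), because either side is set to zero exactly when $A\subseteq P\cup\{u,v\}$ and $A\not\subseteq P$.

Forbidding $\{a,b\}$ leaves the classes in which $a,b$ are nonadjacent. Among these, also forbidding $\{a,b,v\}$ removes exactly those containing $a\to v\leftarrow b$. Subtracting the corresponding sums and dividing by $Z(V)$ gives the probabilities. ∎

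### 3.2 The Number of Equivalence Classes

Let $M_N$ and $D_N$ be the numbers of classes and DAGs on $N$ labeled vertices, with $M_0=D_0=1$. Write ${k\brace j}$ for the number of partitions of a $k$-element set into $j$ blocks, and put

$$F(x)=\sum_{N\ge0}\frac{M_Nx^N}{N!\,2^{\binom N2}},\qquad E_r(x)=\sum_{k\ge r}{k\brace k-r}\frac{(-x)^k}{k!\,2^{\binom k2}}.$$

We use two classical facts (see [4]). The series defined like $F$, with $D_N$ in place of $M_N$, equals $1/E_0$. The zeros of $E_0$ are positive and simple, and the first two are $\rho=1.488078\ldots$ and $4.881\ldots$.

**Theorem 2.** For $N\ge1$,

$$M_N=\sum_{k=1}^N(-1)^{k-1}\binom Nk M_{N-k}\sum_{j=1}^k{k\brace j}2^{j(N-k)}.\tag{4}$$

Consequently, $M_N$ can be computed in time polynomial in $N$. So can the number of classes with any prescribed number of edges and any prescribed bound on the number of parents. Moreover,

$$\frac{M_N}{D_N}=c+O(2^{-N}),\qquad c=1-\sum_{r\ge1}E_r(\rho)\,F(\rho/2^r).\tag{5}$$

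The proof is in Appendix A. Keeping only the terms $j=k$ in (4) gives Robinson's recurrence for $D_N$.

**Example 2.** Formula (4) gives $M_1=1$, $M_2=2$, and

$$\begin{aligned}
M_3&=24-18+5=11,\\
M_4&=352-240+88-15=185,\\
M_5&=14800-7920+2320-470+52=8782,\\
M_6&=1686144-754800+156640-22680+2724-203=1067825.
\end{aligned}$$

These agree with the enumeration in [5]. Numerically, the first four terms of the series in (5) are $0.79963$, $-0.06953$, $0.00282$, and $-0.00005$. This gives $c\approx0.26713$, or about $3.7435$ DAGs per class.

Restricting Lemma 2 and the proof of (3) to one skeleton gives the following.

**Corollary 2.** The number $M(\Gamma)$ of classes with skeleton $\Gamma$ satisfies

$$M(\Gamma)=\sum_T(-1)^{|T|-1}M(\Gamma-T)$$

whenever $\Gamma$ has at least one vertex. Here $T$ ranges over the nonempty vertex sets in which any two adjacent vertices have the same closed neighborhood in $\Gamma$. Thus $M(\Gamma)$ can be computed in $3^N\mathrm{poly}(N)$ time for every graph on $N$ vertices.

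### 3.3 Averaging at the Cost of Maximization

We now reduce the base from 3 to 2 by allowing a small random error. In this subsection, a *structure* means either a class throughout or a DAG throughout. For DAGs, "removable" means "sink", $Z(S)$ is the sum over DAGs, and (1) is not required. We count an arithmetic operation, a uniform random draw, or an operation on a subset of $V$ as one step.

For a structure $B$ on $R$, a vertex $v\notin R$, and $P\subseteq R$, let $B\oplus(v,P)$ be the result of adding $v$ as a sink with parents $P$. The map $(B,P)\mapsto B\oplus(v,P)$ is a bijection onto the structures on $R\cup\{v\}$ in which $v$ is removable. For classes, this is Lemma 2 with $T=\{v\}$. Writing $f_v(R)=\sum_{P\subseteq R}w_v(P)$, we obtain

$$Z(R)f_v(R)\le Z(R\cup\{v\}).\tag{6}$$

The algorithm keeps an estimate $\hat Z(S)$ and a list $L(S)$ of at most $m$ structures for each $S$. Initially, $\hat Z(\emptyset)=1$ and $L(\emptyset)$ contains the empty structure. Process the other sets in order of increasing size. For each $S$, compute

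$$U(S)=\sum_{v\in S}\hat Z(S\setminus\{v\})\,f_v(S\setminus\{v\}).$$

If $U(S)=0$, leave $L(S)$ empty. Otherwise, perform $m$ independent trials:

1. Choose $v$ with probability proportional to its term in $U(S)$.
2. Choose a uniformly random entry $B$ of $L(S\setminus\{v\})$.
3. Choose $P\subseteq S\setminus\{v\}$ with probability proportional to $w_v(P)$.
4. Append $B\oplus(v,P)$ to $L(S)$ if $v$ is its least removable vertex.

Finally, set $\hat Z(S)=U(S)|L(S)|/m$.

Step 4 is the union estimator of Karp, Luby, and Madras [21]. Reusing samples within a dynamic program goes back to approximate counting for automata [22]. The closest method is that of Meel and de Colnet [23], who control dependent samples through canonical derivations and a substitution bound. Lemma 3 in Appendix B is a bound of that kind. We combine it with a martingale argument, as in sequential Monte Carlo [24], to show that lists of polynomial length suffice for all $2^N$ sets at once.

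**Theorem 3.** Let $0<\varepsilon,\eta\le1/2$. The following statements hold for classes and for DAGs, with no bound on the number of parents.

1. Take $m=\lceil16N^2\varepsilon^{-2}\log(2^{N+1}/\eta)\rceil$. With probability at least $1-\eta$,
$$|\hat Z(S)-Z(S)|\le\varepsilon Z(S)\quad\text{for all }S\subseteq V.$$
The algorithm uses $O\big(N^3(N+\log(1/\eta))\,\varepsilon^{-2}\,2^N\big)$ operations.
2. A structure whose distribution is within total variation distance $\eta$ of the posterior can be generated in $2^N\mathrm{poly}(N,\log(1/\eta))$ operations.
3. Suppose that the weights are given by (2) for an arbitrary positive table $Q$. Estimating $Z(V)$ within a factor of two with probability $2/3$ requires $\Omega(2^N)$ queries to $Q$ in the worst case. So does sampling within total variation distance $1/2$.

The proof is in Appendix B. Repeated sampling estimates the posterior probability of any efficiently testable property, such as the presence of a directed path common to all members of the class.

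## 4 Concluding Remarks

The removable vertices of an equivalence class form disjoint cliques, each with a common set of outside neighbors. This fact gives an exact algorithm for the posterior over classes, a polynomial-time count of the classes, and their asymptotic number. With randomization, averaging over classes or DAGs costs only a polynomial factor more than reading the $2^N$ scores. The results apply equally to BDeu and Jeffreys' prior, so the two can be compared through their full posteriors.

Theorem 3 is approximate, whereas the algorithms for DAGs in [14–16] are exact. Whether exact summation or exact sampling is possible with base 2 remains open. Our lower bound concerns arbitrary score tables and does not exclude faster algorithms for a particular score.

## Appendix A: Proof of Theorem 2

Set all weights equal to one. Then $Z(S)=M_{|S|}$ and $g(K,R)=2^{|R|}$, so

$$h(T,R)=\sum_j{|T|\brace j}2^{j|R|}.$$

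Thus (3) becomes (4). Evaluating it takes $O(N^3)$ operations on integers of $O(N^2)$ bits.

For the refined count, take $w_v(P)=y^{|P|}\mathbf 1\{|P|\le d\}$. Now $g$, $h$, and $Z$ depend only on the sizes of their arguments. We have

$$g(k,r)=y^{\binom k2}\sum_{0\le p\le d-k+1}\binom rp y^{kp},\qquad h(t,r)=\sum_{k=1}^t\binom{t-1}{k-1}g(k,r)\,h(t-k,r),$$

with $h(0,r)=1$. The second formula follows by choosing the block that contains a fixed vertex. Together with (3), these formulas compute the polynomial $Z(V)$ in polynomial time. Its coefficient of $y^e$ is the number of classes with $e$ edges and at most $d$ parents per vertex.

For (5), move all terms of (4) to the left and divide by $N!\,2^{\binom N2}$. Using $\binom N2=\binom k2+\binom{N-k}2+k(N-k)$ and putting $r=k-j$, we obtain the identity of formal power series

$$\sum_{r\ge0}E_r(x)F(x/2^r)=1.$$

Hence $F=H/E_0$, where

$$H(x)=1-\sum_{r\ge1}E_r(x)F(x/2^r).$$

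Let $\alpha_N$, $\beta_N$, and $\gamma_N$ be the coefficients of $F$, $H$, and $1/E_0$, respectively. Since $\rho$ is the only zero of $E_0$ in $|x|\le3\rho$, there is a constant $a>0$ with

$$\gamma_N=a\rho^{-N}\big(1+O(3^{-N})\big).$$

Also $0\le\alpha_N\le\gamma_N$, because $M_N\le D_N$. Since $\sum_j{k\brace j}\le k!$, for $N\ge1$ we have

$$|\beta_N|\le\sum_{k=0}^N2^{-\binom k2}\,2^{-(N-k)}\alpha_{N-k}=O\big((2\rho)^{-N}\big).$$

This estimate bounds the absolute values of all terms, so the series defining $c=H(\rho)$ converges absolutely. Finally,

$$\alpha_N=\sum_{j=0}^N\beta_j\gamma_{N-j}
=a\rho^{-N}\Big(\sum_{j=0}^N\beta_j\rho^j+O\Big(\sum_{j=0}^N2^{-j}3^{-(N-j)}\Big)\Big)
=a\rho^{-N}\big(c+O(2^{-N})\big).$$

Since $M_N/D_N=\alpha_N/\gamma_N$, this proves (5). ∎

## Appendix B: Proof of Theorem 3

**A tree of structures.** For a structure $C$ on a nonempty set, let $v$ be its least removable vertex. There is a unique expression $C=C^-\oplus(v,P)$. Call $C^-$ the predecessor of $C$, and put $\lambda(C)=w_v(P)$. The structures on all subsets of $V$ then form a tree rooted at the empty structure. The product of $\lambda$ along the path to $C$ is $w(C)$.

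Fix $S$, and let $B$ be a structure on $R\subseteq S$. Define $e_S(B)$ by summing, over the descendants $C$ of $B$ with vertex set $S$, the product of $\lambda$ along the path from $B$ to $C$, excluding $B$. Thus $e_S(\emptyset)=Z(S)$, and $e_S(B)=1$ if $R=S$. If $R\ne S$, then

$$e_S(B)=\sum_{C:\,C^-=B}\lambda(C)\,e_S(C),\tag{7}$$

where $C$ ranges over structures on subsets of $S$.

**Lemma 3.** For every structure $B$ on $R\subseteq S$, we have $Z(R)\,e_S(B)\le Z(S)$.

*Proof.* The path from $B$ to a descendant $C$ on $S$ specifies parent sets $\sigma_C=(P_v)_{v\in S\setminus R}$. We can perform the same additions on any structure $B'$ on $R$. The result, $B'\oplus\sigma_C$, has weight $w(B')\prod_vw_v(P_v)$. These weights sum over all pairs $(B',C)$ to $Z(R)e_S(B)$. It therefore suffices to show that $B'\oplus\sigma_C$ determines $(B',C)$.

Restriction to $R$ recovers $B'$. For DAGs, the remaining parent sets recover $C$. For classes, the skeleton of $C$ consists of that of $B$ and the edges of $B'\oplus\sigma_C$ that meet $S\setminus R$. The v-structures of $C$ are of three kinds:

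- Those centered in $R$ are the v-structures of $B$.
- Those centered outside $R$ with both ends in $R$ are determined by the skeleton, since the additions direct all edges between $R$ and $S\setminus R$ away from $R$.
- Those centered outside $R$ with an end outside $R$ are the same as in $B'\oplus\sigma_C$, since they involve no pair of vertices in $R$.

As $B$ is fixed, $C$ is determined. ∎

**Unbiasedness.** For $C$ on $S\ne\emptyset$, let $\mu(C)$ be $U(S)/m$ times its multiplicity in $L(S)$. Put $\mu(\emptyset)=1$. Then $\hat Z(S)$ is the sum of $\mu(C)$ over the structures on $S$.

Let $\mathcal F_k$ record all trials for sets of size at most $k$. Given $\mathcal F_{|S|-1}$, a trial at $S$ chooses $(v,B,P)$ with probability $\mu(B)w_v(P)/U(S)$. Exactly one such triple leads to appending $C$. Hence

$$\mathbb E[\mu(C)\mid\mathcal F_{|S|-1}]=\mu(C^-)\lambda(C).\tag{8}$$

If $U(S)=0$, both sides are zero. By induction, $\mathbb E\mu(C)=w(C)$. In particular, $Z(S)=0$ implies $\hat Z(S)=0$ almost surely.

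**Accuracy.** For $Z(S)>0$ and $0\le k\le|S|$, define

$$Y_k^S=\frac1{Z(S)}\sum_{R\subseteq S,\ |R|=k}\ \sum_{B\text{ on }R}\mu(B)\,e_S(B).$$

Then $Y_0^S=1$ and $Y_{|S|}^S=\hat Z(S)/Z(S)$. Given $\mathcal F_{k-1}$, the variable $Y_k^S$ is a sum of independent nonnegative terms, one for each trial. By (7) and (8), its conditional mean is $Y_{k-1}^S$.

Let $\tau$ be the first $k$ for which some $Y_k^S$ differs from 1 by more than $\varepsilon$, with $\tau=\infty$ if there is none. On the event $\{\tau\ge k\}\in\mathcal F_{k-1}$, we have $Y_{k-1}^S\le2$, and $\hat Z\le2Z$ on all sets of size $k-1$. By (6), $U(R)\le2NZ(R)$ whenever $|R|=k$. Lemma 3 then bounds each term of $Y_k^S$ by

$$\frac{U(R)\,e_S(B)}{mZ(S)}\le\frac{2N}{m}=:b.$$

If $0\le X\le b$ and $|t|\le1/b$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E e^{t(X-\mathbb EX)}\le e^{t^2b\,\mathbb EX}.$$

Multiplying over the trials, on $\{\tau\ge k\}$ we obtain

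$$\mathbb E\big[e^{t(Y_k^S-Y_{k-1}^S)}\mid\mathcal F_{k-1}\big]\le e^{2bt^2}.$$

Iteration gives $\mathbb E\exp\{t(Y^S_{\min(\tau,|S|)}-1)\}\le e^{2Nbt^2}$. Markov's inequality with $t=\pm\varepsilon/(4Nb)$ now yields

$$\Pr\big\{|Y^S_{\min(\tau,|S|)}-1|>\varepsilon\big\}\le2\exp\Big(-\frac{m\varepsilon^2}{16N^2}\Big)\le\eta\,2^{-N}.$$

If $\tau<\infty$, this event occurs for some $S$. Thus $\Pr\{\tau<\infty\}\le\eta$, which proves the accuracy claim in part 1.

**Running time.** Let $f_v^{(i)}(X)$ be the sum of $w_v(P)$ over the sets $P\subseteq X$ that agree with $X$ on all elements greater than $i$. Then

$$f_v^{(i)}(X)=f_v^{(i-1)}(X)+\mathbf 1\{i\in X\}\,f_v^{(i-1)}(X\setminus\{i\}).$$

These tables cost $O(N^22^N)$ operations and include $f_v=f_v^{(N)}$. Following the recursion backward draws $P$ in $O(N)$ steps.

Store each list entry as a DAG together with its closed neighborhoods and its set of removable vertices. For DAGs, a vertex $u\ne v$ is removable in $B\oplus(v,P)$ exactly when it is removable in $B$ and $u\notin P$. For classes, it is removable exactly when it is removable in $B$ and either $u\notin P$ or its closed neighborhood in $B$ equals $P$. Necessity follows from Lemma 1, and sufficiency from Lemma 2 with $T=\{u,v\}$.

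A trial therefore costs $O(N)$ operations, and the total is $O(Nm2^N)$. This completes part 1.

**Sampling.** Since $\hat Z(S)\le U(S)$, induction using (6) shows that $\hat Z(S)\le|S|!\,Z(S)$ in every run. Write $Z=Z(V)$ and $\hat Z=\hat Z(V)$. Use part 1 with accuracy $1/2$ and failure probability $\eta'=\eta/(3\,N!)$.

Make one preliminary run, and let $\Lambda$ be four times its estimate. Except with probability $\eta'$, we have $2Z\le\Lambda\le6Z$. Condition on such a value of $\Lambda$.

Next make up to $\lceil9\log(3/\eta)\rceil$ independent runs. After a run with $0<\hat Z\le\Lambda$, stop with probability $\hat Z/\Lambda$ and output a uniformly random entry of $L(V)$. If no run produces an output, return an arbitrary structure.

A single run outputs $C$ with probability

$$p(C)=\frac{\mathbb E[\mu(C)\mathbf 1\{\hat Z\le\Lambda\}]}{\Lambda}\le\frac{w(C)}{\Lambda}.$$

Since $\hat Z\le N!\,Z$ and $\Pr\{\hat Z>\Lambda\}\le\eta'$,

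$$\sum_Cp(C)\ge(1-\eta/3)\,Z/\Lambda\ge1/9.$$

Conditional on an output, its distribution is pointwise at most $(1-\eta/3)^{-1}$ times the posterior. Its total variation distance from the posterior is therefore at most $\eta/3$. Failure of the preliminary run and absence of an output each have probability at most $\eta/3$. This proves part 2.

**Optimality.** Compare the constant table $Q\equiv1$ with the table $Q_A$ that equals $W$ at one nonempty set $A$ and equals 1 elsewhere. Take $W=100D_N$.

For the constant table, $Z(V)\le D_N$. For $Q_A$, the DAG that is complete on $A$ and has no other edges has weight $W$, so $Z(V)\ge W$. Choose $A$ uniformly. An algorithm making at most $q$ queries behaves identically on the two tables except with probability at most $q/(2^N-1)$. Estimation within a factor of two distinguishes the tables, and so requires $q\ge(2^N-1)/3$.

Under $Q_A$, a DAG has weight greater than 1 only if $A=\{v\}\cup\mathrm{pa}(v)$ for some $v$. Structures of weight greater than 1 carry at least $0.99$ of the posterior. A sampler with error at most $1/2$ must therefore output a DAG, or a representative of a class, with this property with probability at least $0.49$. A DAG has only $N$ sets of the form $\{v\}\cup\mathrm{pa}(v)$, so comparison with the constant table bounds this probability by $(q+N)/(2^N-1)$. Hence $q=\Omega(2^N)$, which proves part 3. ∎
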